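# THINK FASTER AND LOSE NOTHING: EFFICIENT METAREASONING IN RUNTIME-AWARE RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent whose rewards are discounted by its thinking time must decide what to compute next and when to stop. We consider this problem when every action has its own anytime evaluator, and the evaluators are independent but otherwise arbitrary. The optimal controller is defined on an exponentially large product space. Known approximations give up part of the value at each decision, and these losses compound over an episode. We give a polynomial-time controller that *gives up nothing*: if its computations run $O(\log^2\frac{1}{1-\gamma})$ times faster, where $\gamma$ is the discount factor, its return is at least that of the optimal controller. The factor does not depend on the number of actions or on the evaluators. The main step shows that plans which attend to only two actions at a time detect, up to a logarithmic factor in speed, whether any further computation is worthwhile. We also prove that no constant speed-up suffices unless $\mathsf{P}=\mathsf{NP}$.

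## 1 INTRODUCTION

In a runtime-aware MDP (RAMDP; Anonymous, 2026), a policy consists of a controller and a computational space, and each step of computation discounts all later rewards. That work asks for general methods of trading computation against performance. Its exact algorithms need uncomputable oracles, and its policy-gradient agents sometimes fall short of the best uniform-compute policy.

We take up this question for a classical computational space, in which computations refine the agent's estimates of its actions (Russell & Wefald, 1991; Hay et al., 2012). Rollouts and calls to a verifier are examples. Here the usual notion of approximation is of little use. A controller that keeps 99% of the optimal value at each decision may keep almost none of it after a thousand decisions. Moreover, when the actions have similar values, acting without thinking already keeps 99%.

We therefore put the approximation in the *speed* of computation and allow no loss in value. Such a guarantee survives any number of decisions. It also suits the aim of being agnostic to the model of computation, since a change of machine alters speed in any case.

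**Related works.** Comparison with a faster machine underlies asymptotic bounded optimality (Russell & Subramanian, 1995) and resource augmentation (Kalyanasundaram & Pruhs, 2000). Chick & Gans (2009) study discounted selection by simulation. Hay et al. (2012) show that optimal metareasoning need not follow an index rule, and propose the *blinkered* heuristic, which plans for one action at a time. Recent theory for variable-compute policies separates policy classes (Ghugare et al., 2026; Rusch et al., 2026) or characterizes optimal controllers by Bellman equations (Tuisov, 2026).

If an action can be chosen only after it is fully evaluated, index rules are optimal (Weitzman, 1979; Dumitriu et al., 2003). Without this restriction, the problem with additive costs is NP-hard even for one-shot evaluators. That case has approximation schemes, which are polynomial for fixed accuracy (Fu et al., 2023; Beyhaghi & Cai, 2023). Multi-stage evaluation admits constant-factor approximations of the value (Guha & Munagala, 2013; Bowers et al., 2025; see also Chawla et al., 2024). Dughmi et al. (2026) use reduced inspection costs in bicriteria guarantees for a batched variant. We know of no earlier efficient controller for general independent evaluators that matches the optimal value at a speed-up independent of the number of actions.

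**Contributions.** We prove that a speed-up of $O(\log^2\frac1{1-\gamma})$ lets a polynomial-time controller match the optimal one (§2). The proof rests on an efficient test for whether computation is worthwhile (§3). We turn this test into a controller and extend the guarantee to whole episodes (§4). Finally, we show that the speed-up cannot be made constant (§5). All proofs are in §A.

## 2 PROBLEM SETTING (EVALUATORS, CONTROLLERS, AND SPEED-UP)

We first consider one decision among $n$ actions. Logarithms are in base two.

**An evaluator** for action $a$ is a finite Markov chain on a set $\mathcal X_a$, with an *estimate* $m_a:\mathcal X_a\to[0,\infty)$ that is a martingale along the chain. The martingale property holds whenever $m_a$ is the conditional mean of the action's value given what has been computed. A *computation* advances one evaluator by one step. Different evaluators are independent and need not resemble one another.

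For a joint state $x=(x_1,\dots,x_n)$, let $M(x):=\max_a m_a(x_a)$. Let $\mathsf E_af(x)$ be the mean of $f$ after one step of evaluator $a$. All input numbers are rational and written in binary.

**A controller** repeatedly runs a computation or halts and selects an action. Each computation discounts the outcome by $1-\rho$, and we call $\rho$ the *rate*. In an RAMDP, $\rho=1-\gamma$. A controller that halts after $\tau$ computations in state $X_\tau$ and selects the largest estimate has value $\mathbb E[(1-\rho)^\tau M(X_\tau)]$. Never halting earns zero. The optimal value satisfies

$$V_\rho=\max\Big\{M,\ (1-\rho)\max_a\mathsf E_aV_\rho\Big\}.$$

**A controller is lossless with speed-up $K$** if, from every state, its value at rate $\rho/K$ is at least $V_\rho$. For $\rho\le1/2$, a machine that is $2K$ times faster provides this rate.

**Example 1. Planning for one action at a time fails at every speed.** One computation reveals whether action 1 is worth 10 or 22. Another reveals whether action 2 is worth 0 or 12. All outcomes are equally likely. Neither computation alone can change the decision, so a blinkered controller halts with value 16 at every positive rate. Running both yields $16.5(1-\rho)^2$, which exceeds 16 at $\rho=0.01$.

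**Theorem 2** (Lossless metareasoning)**.** For every $\rho\in(0,1/2]$ and all independent evaluators, Algorithm 1 (§4) is lossless with speed-up $K=O(\log^2(1/\rho))$, where the constant is absolute. It is deterministic, and each of its decisions takes time polynomial in the input size.

The theorem also covers additive costs, as used in Bayesian ranking and selection and in Pandora's problem with optional inspection. Let $U_c:=\sup\mathbb E[M(X_\tau)-c\tau]$, where the supremum is over controllers.

**Corollary 3** (Additive costs)**.** Suppose the estimates lie in $[0,1]$, and let $c\in(0,1]$. A polynomial-time controller that pays $c/O(\log^2(2/c))$ per computation has net value at least $U_c$.

## 3 WHEN IS FURTHER COMPUTATION WORTHWHILE?

A *pass* keeps one action $b$ as its *incumbent* and visits the actions $j=1,\dots,n$ in order. While visiting $j$, it may advance $j$ or $b$, select $j$, or leave $j$ for good. If it reaches the end, it selects $b$. The value $P_\rho$ of the best pass is given by

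$$\Psi_{b,n+1}=m_b,\qquad \Psi_{b,j}=\max\big\{m_j,\ \Psi_{b,j+1},\ (1-\rho)\mathsf E_j\Psi_{b,j},\ (1-\rho)\mathsf E_b\Psi_{b,j}\big\},\qquad P_\rho=\max_b\Psi_{b,1}.$$

Actions not yet visited remain in their starting states, so this dynamic program only tracks $(j,x_b,x_j)$.

**Lemma 4** (Properties of passes)**.**

1. $M\le P_\rho\le V_\rho\le2P_\rho$. Both $P_\rho$ and $V_\rho$ are nonincreasing in $\rho$, and $V_\rho$ is convex in $\rho$.
2. Free computation never hurts: $\mathsf E_aP_\rho\ge P_\rho$ and $\mathsf E_aV_\rho\ge V_\rho$ for all $a$.
3. If $P_\rho(x)>M(x)$, then some $a$ satisfies $P_\rho(x)\le(1-\rho)\mathsf E_aP_\rho(x)$. Both $P_\rho(x)$ and this $a$ can be found in polynomial time.

The factor two is a prophet inequality in the style of Krengel & Sucheston (1977). It says nothing about the *value of computation* $V_\rho-M$, which can be tiny compared with $M$. Our main structural result controls this difference.

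**Theorem 5** (Passes detect the value of computation)**.** Let $q\in(0,1/3]$ and $0<\rho\le q/(160\log(1/q))$. In every state,

$$P_\rho-M\ \ge\ \tfrac1{32}\,(V_{3q}-M).$$

The difficulty is that evaluating the incumbent benefits all its challengers at once. An optimal controller may examine many challengers and only rarely find that, together, they justify a long evaluation of the incumbent. A pass cannot gather that evidence.

However, an event of probability $p$ can be made much more likely by only about $\log(1/p)$ independent variables, a principle familiar from parallel repetition (Raz, 1998). On a faster machine, each of these few challengers can pay for the incumbent's evaluation alone. For the others, the incumbent can be evaluated in advance.

## 4 CHOOSING WHAT TO COMPUTE

The controller compares passes at several levels of patience. Let $L$ be the least positive integer with $(L+1)2^{-L}\le\rho$, and let $\alpha:=480(L+2)$. Write $P^k:=P_{2^{-k}/\alpha}$ for $k=1,\dots,L$.

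**Algorithm 1.** In state $x$:

1. If $P^L(x)=M(x)$, halt and select the largest estimate.
2. Otherwise, find the least $k$ with $P^k(x)>M(x)$ and $P^k(x)\ge P^L(x)/4$.
3. Run the computation that Lemma 4(3) gives for $P^k$, and repeat from the new state.

Thus the controller follows the least patient plan that is profitable and reasonably valuable. It replans after every computation, so it can return to an action that an earlier pass left behind.

**From one decision to an episode.** Consider an RAMDP with a finite state set $\mathcal S$. On each visit to a state, every action's evaluator starts afresh. An evaluator state $z$ specifies the action's conditional mean reward $r(z)\in[0,1]$ and its conditional next-state distribution $p(\cdot\mid z)$. Both are martingales, as the tower rule requires. If decision $h$ uses $\tau_h$ computations, the return at rate $\rho$ is

$$\sum_{h\ge0}\gamma^h(1-\rho)^{\tau_0+\dots+\tau_h}\,r_h.$$

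For $\rho=1-\gamma$ this is the runtime-aware return with runtimes $\tau_h+1$. Let $W^*$ be its optimal value function. Any vector $W\ge0$ defines estimates $r(z)+\gamma\sum_{s'}p(s'\mid z)W(s')$. Let $\pi_W$ denote Algorithm 1 with these estimates and $\rho=1-\gamma$.

**Theorem 6** (No loss over an episode)**.** Let $\gamma\in[1/2,1)$, and let $K=O(\log^2\frac1{1-\gamma})$ be as in Theorem 2. At rate $(1-\gamma)/K$, the policy $\pi_{W^*}$ has value at least $W^*$ in every state. Without knowing $W^*$, one can compute a policy with value at least $W^*-\varepsilon$ at that rate, with probability $1-\delta$. This takes expected time polynomial in the input size, $\frac1{1-\gamma}$, $\frac1\varepsilon$ and $\log\frac1\delta$.

## 5 IS A CONSTANT SPEED-UP ENOUGH?

Asymptotic bounded optimality asks for a constant factor. For efficient controllers this is impossible.

**Theorem 7** (Limits of speed-up)**.** Let $K\ge1$ be an integer.

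1. Unless $\mathsf P=\mathsf{NP}$, no deterministic polynomial-time controller is lossless with speed-up $K$ on all inputs.
2. There are evaluators and a rate $\rho\ge(2K)^{-O(K)}$ such that $V_\rho>M=P_{\rho/K}$ in the initial state.

By part 2, the logarithm in Theorem 5 is optimal up to a $\log\log$ factor. Also, any controller that halts when no pass is profitable needs speed-up $\Omega(\log(1/\rho)/\log\log(1/\rho))$ in the worst case.

## 6 CONCLUSIONS

For independent evaluators, a polylogarithmic gain in speed makes up for the intractability of metareasoning, for any number of actions and over whole episodes (§§2–4). A constant gain does not (§5).

**Limitations and future work.** The evaluators must be known and independent, and each has a single sequence of computations. Shared search trees are not covered. As usual in metareasoning, we charge for evaluator steps but not for the controller's own polynomial-time arithmetic. Our constants are large, and the best dependence on $\rho$ is open. Theorem 7(1) uses exponentially small rates, so it leaves open a constant speed-up for controllers that run in time polynomial in $1/\rho$.

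## A DETAILED PROOFS

### A.1 Proof of Lemma 4

*Part 1.* The bounds $M\le P_\rho\le V_\rho$ and monotonicity are immediate. The value of each controller is convex in $\rho$, and hence so is their supremum.

For the factor two, fix $x$ and put $B_{n+1}=0$. Define recursively

$$\phi_j=\max\{m_j,\ B_{j+1},\ (1-\rho)\mathsf E_j\phi_j\},\qquad B_j=\phi_j(x_j).$$

A pass with incumbent $n$ can follow this plan, so $B_1\le P_\rho(x)$. Let

$$\Gamma(y):=B_1+\sum_j\big(\phi_j(y_j)-B_{j+1}\big).$$

Every summand is nonnegative and $B_1\ge B_{j+1}$. Thus $\Gamma-\phi_j$ is nonnegative, and it does not depend on $y_j$. It follows that $\Gamma\ge M$ and $(1-\rho)\mathsf E_j\Gamma\le\Gamma$ for all $j$. Therefore $V_\rho(x)\le\Gamma(x)=2B_1$.

*Part 2.* Call $f$ *subharmonic* if $\mathsf E_af\ge f$ for all $a$. Each $m_a$ is subharmonic. The property is preserved by maxima and limits. It is also preserved by each $(1-\rho)\mathsf E_a$, because these operators commute. Value iteration builds $V_\rho$ and $P_\rho$ from these operations.

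*Part 3.* Take a maximizing $b$ and the largest $j$ with $\Psi_{b,j}(x)=P_\rho(x)$. Since $P_\rho(x)>M(x)$, we have $j\le n$, and the maximum defining $\Psi_{b,j}(x)$ is attained by a computation $a\in\{b,j\}$. Hence

$$P_\rho(x)=(1-\rho)\mathsf E_a\Psi_{b,j}(x)\le(1-\rho)\mathsf E_aP_\rho(x).$$

For each $b$, the dynamic program is a linear program of polynomial size. □

### A.2 Proof of Theorem 5

Fix a state with $V_{3q}>M$, since otherwise there is nothing to prove. Put $\beta=1-q$ and $\Lambda=\log(1/q)\ge1$. Choose an action with estimate $M$ as the incumbent, and call the others *challengers*. We construct a randomized, history-dependent pass. Its value is at most $P_\rho$ by dynamic programming.

Let $\omega$ be the incumbent's entire trajectory, and $\omega_j$ that of challenger $j$. Let $Y_t$ be the incumbent's estimate after $t$ of its own steps. This bounded martingale has a limit $Y$, with $Y_t=\mathbb E[Y\mid\omega_{\le t}]$. Write $\mathbb P_\omega$ and $\mathbb E_\omega$ for conditioning on $\omega$.

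**Step 1: The benchmark's advantage.** Fix an optimal deterministic controller at rate $3q$. Let $\tau^\circ\ge1$ be its duration and $v$ its largest final estimate among the challengers. If it takes $r\le\tau^\circ$ steps of the incumbent, its selected estimate is $Y_r+(v-Y_r)^+$. Given its observations, both $Y$ and $Y_{\tau^\circ}$ have mean $Y_r$. Jensen's inequality and $1-3q\le\beta^3$ give

$$V_{3q}-M\le\mathbb E\big[\beta^{3\tau^\circ}(v-Y_{\tau^\circ})^+\big]-\mathbb E\big[(1-\beta^{3\tau^\circ})Y\big].$$

Let $Z$ be independent of the trajectories, with $\mathbb P(Z>t)=\beta^t$ for $t\ge0$. The *run* is the controller's execution cut off at time $\tau:=\min(\tau^\circ,Z)$. If $Z>\tau^\circ$ and $v>Y_\tau$, call the first challenger attaining $v$ the *winner*, and set $\Delta=v-Y_\tau$. Otherwise set $\Delta=0$.

Given all trajectories, $Z>\tau^\circ$ has probability $\beta^{\tau^\circ}$, and $q\tau$ has mean $1-\beta^{\tau^\circ}$. Therefore

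$$V_{3q}-M\le G-q\,\mathbb E[\tau Y],\qquad G:=\mathbb E[\beta^{2\tau}\Delta].\tag{1}$$

**Step 2: Phases.** Let $p_t=\mathbb P_\omega(\tau\ge t)$ and $C=\sum_{t\ge1}p_t=\mathbb E_\omega\tau$. Then $p_t$ depends only on $\omega_{\le t-1}$, and

$$p_1=1,\qquad p_{t+1}\le\beta p_t.$$

For $i\ge0$, let $\sigma_i$ be the least $t\ge1$ with $(p_1+\dots+p_t)/t\le2^{-i}$. This average is nonincreasing, tends to zero, and falls by at most half in one step. Hence $1=\sigma_0<\sigma_1<\cdots$. Each $\sigma_i-1$ is a stopping time for the incumbent.

*Phase $i$* consists of the times $\sigma_i\le t<\sigma_{i+1}$. Let $F_i=\{\tau\ge\sigma_i\}$. We will use

$$\sigma_i\ge2^i,\qquad\mathbb P_\omega(F_i)\le2^{-i},\qquad C\le2^{-i}(\sigma_i+1/q),\qquad\sigma_{i+1}-1\le2^{i+1}C.\tag{2}$$

The first, second and fourth bounds hold because the average at $t$ lies between $\max(1/t,p_t)$ and $C/t$. For the third, split $\sum_tp_t$ at $\sigma_i$ and use geometric decay.

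**Step 3: Few challengers are heavy.** Fix a phase $i$ and a challenger $j$. Let $d$ be the number of steps of $j$ that the run takes before time $\sigma_i$. Define

$$S(r)=\mathbb P(F_i,\ d\le r\mid\omega,\omega_j),\qquad\nu(r)=\mathbb P(d>r\mid\omega,\omega_j),\qquad\kappa_i=2^i/4.$$

Both $S(r)$ and $\nu(r)$ depend only on $\omega_{\le\sigma_i-1}$ and the first $r$ steps of $\omega_j$. The function $S$ is nondecreasing, while $S+\nu$ is nonincreasing.

On $F_i$, call $j$ *light* in phase $i$ if $\kappa_iS(d)\le1$, and *heavy* otherwise. All challengers are light in phase 0. Let $N_t$ be the number of challengers that are heavy in the phase containing $t$, with $N_t=0$ if $\tau<t$. We claim that

$$\mathbb E_\omega N_t\le3p_t\log t+t^{-2}.\tag{3}$$

Let $t$ lie in phase $i$, and let $N$ count the $j$ with $\mathbb P(F_i\mid\omega,\omega_j)>4\cdot2^{-i}$. Then $N_t\le N\,\mathbb I(\tau\ge t)$. Given $\omega$, the variable $N$ is a sum of independent indicators. If $\lambda$ is its mean, then $\mathbb E_\omega2^N\le e^\lambda$.

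Put $p=\mathbb P_\omega(F_i)$. If $i\le2$ or $p=0$, then $\lambda=0$. Otherwise, Jensen's inequality conditioned on $F_i$ yields

$$4\cdot2^{-i}\lambda\le\mathbb E_\omega[N\,\mathbb I(F_i)]\le p\log(e^\lambda/p)\le2^{-i}(2\lambda+i).$$

So $\lambda\le i/2$, and $\mathbb E_\omega2^N\le2^i\le t$. Applying $N\le h+2^{N-h}$ with $h=3\log t$ proves (3).

Now use $\log t\le\Lambda+qt$. Geometric decay gives $q\sum_ttp_t\le C$ and $p_t\le2^{-i}\beta^{t-\sigma_i}$ for $t\ge\sigma_i$. Summing (3), we obtain

$$\sum_{t\ge1}\mathbb E_\omega N_t\le8\Lambda C,\qquad\sum_{t\ge\sigma_i}\mathbb E_\omega N_t\le2^{-i}\Big(3\sigma_i+\frac{3\Lambda+3}q+2\Big).\tag{4}$$

**Step 4: Trials.** Suppose the incumbent has been advanced at least $\sigma_{i+1}-1$ steps. The *trial* $(i,j)$ uses only the incumbent and $j$. It simulates the run from a *seed*, which consists of imaginary values for $Z$ and for the other challengers' trajectories.

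The trial draws $\zeta$ uniformly from $(0,1]$. Having seen $r=0,1,\dots$ steps of $j$, it follows the first rule that applies:

- If $\kappa_iS(r)>1$, give up.
- If $\zeta\le\kappa_iS(r)$, *launch*.
- If $\zeta>\kappa_i(S(r)+\nu(r))$, give up.
- Otherwise, advance $j$.

Condition on $\omega$ and $\omega_j$, and put $S(-1)=0$. The procedure takes step $r+1$ with probability at most $\kappa_i\nu(r)$. Since $S+\nu$ is nonincreasing, the third rule never prevents a later launch. So if $\kappa_iS(r)\le1$, it launches at $r$ with probability exactly $\kappa_i(S(r)-S(r-1))$.

On launching at $r$, the trial draws a seed conditioned on $\{F_i,\ d=r\}$. This conditional law depends only on steps already observed. Hence, for every nonnegative function $f$ of the run and $\omega$,

$$\mathbb E_\omega[f\,\mathbb I(\text{trial launches})]=\kappa_i\,\mathbb E_\omega[f\,\mathbb I(j\text{ is light in phase }i)].\tag{5}$$

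The left side refers to the simulated run, and the right side to the run of Step 1.

The trial continues the simulation from time $\sigma_i$, advancing the real evaluator $j$ when required. It gives up on entering any later phase in which $j$ is light. For every time $t\ge\sigma_{i+1}$ that it does simulate, it first ensures that the incumbent has been advanced $t$ steps. Both the start of a phase at $t$ and lightness in that phase can be recognized from $\omega_{\le t-1}$ and the observed steps of $j$. The trial is therefore well defined.

The trial *wins* if it completes a run whose winner is $j$. It is *charged* one unit for each step of $j$, and one for each simulated time $t\ge\sigma_{i+1}$. The charge bounds the number of real computations. Given $\omega$, the trials of different challengers are independent.

Consider all the trials for a fixed $i$. By (5) and the bound on steps before launch, their expected number of challenger steps is at most $\kappa_iC$. Their other charges occur only while the challenger is heavy. By (2) and (4), their total expected charge given $\omega$ is at most

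$$\kappa_i\Big(C+\sum_{t\ge\sigma_i}\mathbb E_\omega N_t\Big)\le\sigma_i+2\Lambda/q.\tag{6}$$

A run has at most one winner, so their expected number of wins is at most $\kappa_i\mathbb P_\omega(F_i)\le1/4$.

**Step 5: The pass and its cost.** Let $\theta_i=\beta^{2^i}$, so that $\sum_{i\ge0}\theta_i\le\Lambda+2\le3\Lambda$. The pass chooses $i$ with probability $2^{-i-1}\theta_i$. With the remaining probability it selects the incumbent at once.

Having chosen $i$, it advances the incumbent $\sigma_{i+1}-1$ steps and runs the trials $(i,j)$ in order of $j$. At the first win, it selects the better of that challenger and the incumbent according to their current estimates. It starts a trial only if the earlier trials' total charge is at most $4\sigma_i+8\Lambda/q$. If this budget is exceeded or no trials remain, it selects the incumbent.

Let $D$ be its duration. Note that $2^{-i-1}\theta_i\kappa_i=\theta_i/8$. Given $\omega$, the expected costs are as follows.

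- The initial steps of the incumbent cost at most $\sum_i\theta_iC$, by (2).
- Challenger steps cost at most $\sum_i\theta_iC/8$.
- The remaining charges cost at most $\frac18\sum_t\mathbb E_\omega N_t\le\Lambda C$. Indeed, in (5) a pair $(t,j)$ is charged for only one $i$, namely the last earlier phase in which $j$ was light.

Thus $\mathbb E_\omega D\le5\Lambda C$.

Let $\Delta'\ge0$ be the selected estimate minus the incumbent's final estimate. The latter is the conditional mean of $Y$, so

$$P_\rho\ge\mathbb E[(1-\rho)^D(Y+\Delta')]\ge M-5\rho\Lambda\,\mathbb E[\tau Y]+\mathbb E[(1-\rho)^D\Delta'].\tag{7}$$

**Step 6: The gain of the pass.** Condition on the choice of $i$, and fix $j$. Suppose that $j$ gets its turn and wins with a run of length $t\ge\sigma_i$. Its own charge is at most $2t$. Then (2) and the budget give

$$D\le(2\sigma_i+2/q)+(4\sigma_i+8\Lambda/q)+2t\le8t+10\Lambda/q.$$

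By the assumption on $\rho$, this implies $(1-\rho)^D\ge\beta^t/2$.

It remains to show that earlier trials do not destroy the gain by revealing more of $\omega$. Let $\psi_r$ be the probability, given $\omega$, that $j$ gets its turn with the incumbent advanced exactly $r$ steps. It depends only on $\omega_{\le r}$. By the bound on wins, and by (6) with Markov's inequality, $\sum_r\psi_r\ge1/2$ for every $\omega$. Keep only the first half unit of this mass:

$$\psi'_r:=\min\Big\{\psi_r,\ \Big(\tfrac12-\sum_{r'<r}\psi_{r'}\Big)^+\Big\}.$$

Then $\psi'_r$ also depends only on $\omega_{\le r}$, and $\sum_r\psi'_r=1/2$.

Let $w_{t,v}$ be the probability, given $\omega$, that trial $(i,j)$ wins with length $t$ and final estimate $v$. By (5), it depends only on $\omega_{\le t}$. The trial is independent of the earlier ones given $\omega$. These wins therefore contribute the following undiscounted gain:

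$$\mathbb E\Big[w_{t,v}\sum_r\psi_r(v-Y_{\max(r,t)})^+\Big]\ge\mathbb E\Big[w_{t,v}\sum_r\psi'_r(v-Y)\Big]=\tfrac12\,\mathbb E[w_{t,v}(v-Y_t)].$$

In the inequality we replaced $\psi_r$ by $\psi'_r$, dropped the positive part, and used the tower rule.

By (5), $w_{t,v}/\kappa_i$ is the probability, given $\omega$, that the original run has length $t$ and winner $j$ with estimate $v$, and that $i$ is the last phase in which $j$ is light. Each winning run has exactly one such $i$. Also $\theta_i\ge\beta^t$, since $t\ge2^i$. Summing over $i,j,t,v$ gives

$$\mathbb E[(1-\rho)^D\Delta']\ge\tfrac18\cdot\tfrac12\cdot\tfrac12\,\mathbb E[\beta^{2\tau}\Delta]=G/32.$$

Since $5\rho\Lambda\le q/32$, (7) and (1) prove the theorem. □

### A.3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Write $V^k=V_{2^{-k}}$, so that $V^0=M$. Lemma 4 and Theorem 5, applied with $q=2^{-k}/3$, give for $1\le k\le L$

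$$V^k\le2P^k,\qquad P^k(x)=M(x)\ \Rightarrow\ V^k(x)=M(x).\tag{8}$$

Put $\bar V=\max(V^L,P^L)$, which dominates every $V^k$ and $P^k$. Let $w_k=2^{k-1-L}$, so that $\sum_{k=1}^Lw_k=1-2^{-L}$. Define the potential

$$\Phi:=\bar V-\sum_{k=1}^Lw_k\min\Big\{\bar V-V^{k-1},\ \tfrac12(\bar V-P^k)\Big\}.$$

Clearly $\Phi\le\bar V\le2P^L$. Taking the first entry of each minimum and using convexity in the rate,

$$\Phi\ge2^{-L}V^L+\sum_{k=1}^Lw_kV^{k-1}\ge V_{(L+1)2^{-L}}\ge V_\rho.$$

If Algorithm 1 halts at $x$, then (8) gives $\Phi(x)\le\bar V(x)=M(x)$.

Suppose instead that it chooses level $k$ and computation $a$. We claim that the second entry attains the $k$th minimum at $x$. By the minimality of $k$, there are two cases.

- If $k=1$ or $P^{k-1}=M$, then $V^{k-1}=M\le P^k$.
- Otherwise $P^{k-1}<P^L/4$, and (8) gives $V^{k-1}\le\bar V/2$.

The claim follows in both cases.

Each choice of entries in the minima gives a convex combination of the subharmonic functions $\bar V$, $V^0,\dots,V^{L-1}$ and $P^1,\dots,P^L$. The potential $\Phi$ is the maximum of these combinations. By the claim, one combination attaining the maximum at $x$ gives $P^k$ the coefficient $w_k/2$. Lemma 4(3) then yields, at $x$,

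$$\mathsf E_a\Phi-\Phi\ge\frac{w_k}2\cdot\frac{2^{-k}}\alpha P^k\ge\frac{2^{-L}}{16\alpha}P^L\ge\frac{2^{-L}}{32\alpha}\Phi.$$

Hence $\Phi(x)\le(1-\rho')\mathsf E_a\Phi(x)$ for $\rho'=2^{-L}/(64\alpha)$. Since $\Phi$ is bounded, iterating shows that the controller's value at rate $\rho'$ is at least $\Phi\ge V_\rho$.

The minimality of $L$ gives $\rho<2L\,2^{-L}$ and $L=O(\log(1/\rho))$. So $K=128\alpha L$ satisfies $\rho/K\le\rho'$. The running time follows from Lemma 4(3). □

*Proof of Corollary 3.* Shift the estimates into $[1,2]$. Then $(1-\rho)^\tau M\ge M-2\rho\tau$, so $V_\rho\ge U_{2\rho}$.

Conversely, suppose a stationary controller has value $J\ge1$ in every state at rate $\rho$. Each of its computations raises $J$ in expectation by $\rho\,\mathsf E_aJ\ge\rho$. As $J$ is bounded, $\mathbb E\tau<\infty$, and its net value at cost $\rho$ is at least $J$. In particular,

$$U_{2\rho}\le V_\rho\le U_\rho\qquad\text{when the estimates lie in }[1,2].\tag{9}$$

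Run Algorithm 1 with $\rho=c/2$. Its value at rate $c/(2K)$ is at least $V_{c/2}\ge U_c\ge1$. Its net value at cost $c/(2K)$ is therefore at least $U_c$. □

### A.4 Proof of Theorem 6

Let $(\mathcal TW)(s)$ be the optimal value of the decision at $s$, at rate $1-\gamma$, with the estimates defined by $W$. Let $\mathcal T^\pi W$ be the corresponding value of a fixed policy $\pi$ at rate $(1-\gamma)/K$. Both operators are monotone $\gamma$-contractions. Their fixed points are $W^*$ and the value of $\pi$.

Theorem 2 says that $\mathcal T^{\pi_W}W\ge\mathcal TW$ for all $W\ge0$. Taking $W=W^*$ and iterating proves the first claim.

For the second, put $\eta=\varepsilon(1-\gamma)/3$. Start with $W=0$ and any policy $\pi$, so that $\mathcal T^\pi W\ge W$. Estimate $(\mathcal T^{\pi_W}W)(s)$ to within $\eta$ for each $s$. If the estimate at some $s$ exceeds $W(s)+2\eta$, let $\pi$ use the current $\pi_W$ at $s$, increase $W(s)$ by $\eta$, and repeat.

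Monotonicity preserves $\mathcal T^\pi W\ge W$. So $W$ never exceeds the value of $\pi$, and there are at most $|\mathcal S|/(\eta(1-\gamma))$ updates; we abort if this bound is exceeded. At termination $\mathcal TW\le W+3\eta$, which implies $W^*\le W+\varepsilon$.

To estimate a value, simulate the controller and terminate with payoff zero, with probability $(1-\gamma)/K$, at each computation. Each sample is unbiased, lies in $[0,\frac1{1-\gamma}]$, and takes at most $K/(1-\gamma)$ computations in expectation. Hoeffding's inequality and a union bound complete the proof. □

### A.5 Proof of Theorem 7

A *label cover* instance is a bipartite graph with $N$ left vertices, each of degree $D$, and $n$ right vertices. It has alphabets $\Sigma$ and $\Sigma'$ and a map $f_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $f_e$ maps its left label to its right label. The instance is *$\eta$-smooth* if, at every left vertex, any two distinct labels have the same image on at most an $\eta$ fraction of the edges.

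We use the following theorem of Khot (2002). For every $\eta>0$, it is NP-hard to distinguish satisfiable $\eta$-smooth instances from $\eta$-smooth instances in which every labeling satisfies at most an $\eta$ fraction of the edges.

Put $K'=4K$, $\delta=1/(8K')$ and $\eta=\delta^3/4$. Number the pairs (left vertex, label) as $i=1,\dots,R$. A labeled right vertex *agrees* with pair $i$ if it is joined to that left vertex by an edge which the two labels satisfy. Given all right labels, let $g_i$ be the number of vertices agreeing with $i$, divided by $D$.

In a no-instance, every labeling has

$$\sum_i(g_i-\delta)^+\le\delta N/2.\tag{10}$$

Indeed, at most $\eta N/\delta$ left vertices have a pair with $g_i>\delta$. Each has fewer than $2/\delta$ such pairs. Otherwise, by smoothness and inclusion–exclusion, $2/\delta$ of them would cover a fraction at least $2-2\eta/\delta^2>1$ of its edges.

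**The evaluators.** We first give each operation an additive price. Set

$$\epsilon=\frac{\delta^2}{2nR^3},\qquad r_i=\epsilon^{R+1-i},\qquad w=\epsilon^{R+1},\qquad y_i=R+2-i.$$

One action, the *leader*, has two operations.

- Its *setup* costs $\delta DNw/8$. With probability $\epsilon^i$ it leads to *branch* $i$, with estimate $y_i$. With the remaining probability it ends with value $R+2$.
- In branch $i$, its *split* costs $\delta Dr_i/8$. The estimate drops by 1 with probability $\delta$, and otherwise rises by $\delta/(1-\delta)$.

Each right vertex is a challenger.

- Its first operation reveals a uniform label. This costs $c=\delta w|\Sigma'|^{-n}/(8n)$, which is the smallest price.
- It then runs *tests* $1,\dots,R$ in order. Test $i$ costs $r_i/8$. If the vertex agrees with pair $i$, the test succeeds with probability $r_i$ and the evaluator ends with value $y_i$. Otherwise the test fails. If all tests fail, the value is 0.

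All other estimates are conditional means. A challenger without a success has estimate at most 1. The leader's estimate is always at least 1, and initially at least $y_1$. So a controller that selects the largest estimate has net value $M$, plus its expected *gain* over the leader's final estimate, minus its costs. A success in test $i$ gains 1 after a drop in branch $i$, at most $R$ in a later branch, and nothing otherwise.

**Yes-instances.** Reveal all labels, and halt unless they match a fixed satisfying labeling. If they match, perform the setup. If the branch $i$ is one of that labeling's $N$ pairs, perform the split. After a drop, run the $D$ agreeing challengers through test $i$.

These tests gain at least $1-(1-r_i)^D\ge3Dr_i/4$ in expectation and cost at most $Dr_i/4$. Each split thus nets at least $3\delta Dr_i/8$. Since $\epsilon^ir_i=w$, the setup nets at least $\delta DNw/4$. Finally, $|\Sigma'|^{-n}\delta DNw/4>nc$. The net value therefore exceeds $M$.

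**No-instances.** Divide all prices by $K'$ and reveal the labels for free. Test $i$, split $i$ and the setup now cost $\delta r_i$, $\delta^2Dr_i$ and $\delta^2DNw$. Bound the gain by the sum of the gains of all successes, classified by when the test was completed.

- (a) Test $i$ before the setup gains at most $r_i\cdot2\epsilon R\le\delta r_i$ in expectation. Its price covers this.
- (b) Test $i$ in branch $i$ before the split gains at most $\delta r_i$ in expectation. Its price covers this too.
- (c) Tests $i$ in branches $i'>i$ gain at most $nR\sum_{i<i'}r_i\epsilon^{i'}\le\delta^2w/2$ per setup.
- (d) Tests $i$ after split $i$ gain at most $\delta Dg_ir_i$ per split. Net of the splits' prices, this is at most $\delta Dw\sum_i(g_i-\delta)^+$ per setup.

By (10), the price of the setup covers (c) and (d). So no controller has net value above $M$.

**Passing to discounting.** Map the estimates affinely into $[1,2]$ and rescale all prices, including $c$, by the same factor. Implement an operation of price $c'$ as a state that is left with probability $c/c'$ at each step. Under any controller, the expected number of steps spent there is $c'/c$ times the probability of completing the operation. We have thus shown that $U_c>M$ in yes-instances and $U_{c/K'}=M$ in no-instances. All numbers have polynomially many bits.

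Put $\rho=c/2$. By (9), yes-instances have $V_\rho>M$, so a lossless controller must compute. No-instances have $V_{\rho/(2K)}=M$. There, any controller that starts by computing earns strictly less than $M$ at the higher rate $\rho/K$, so a lossless controller must halt. Its first decision therefore solves label cover. This proves part 1.

For part 2, take $N=R=1$ and $D=n=|\Sigma'|=2/\delta$. This instance is satisfiable, so $V_\rho>M$, and $\log(1/\rho)=O(K\log2K)$.

When a pass completes the split, at most one challenger that it can still test has a known label. The expected number of agreeing challengers available to it is therefore at most $2=\delta D$. So the split's price covers (d), and case (c) is empty. No pass has net value above $M$ at cost $c/K'$. The argument for the upper bound in (9) also applies to an optimal pass, and gives $P_{\rho/K}\le P_{\rho/(2K)}=M$. □
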